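\documentclass{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title[Efficient moment estimation with Gaussian tails]{Efficient Moment Estimation with Gaussian Tails for Ornstein-Uhlenbeck Processes Driven by a General L\'evy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A L\'evy driven Ornstein-Uhlenbeck process is observed with a fixed time step. Assuming only $2p$ moments, we construct a strongly consistent and asymptotically normal estimator of the mean reverting parameter and of the first $p$ cumulants of the driver. Its covariance improves on that of the usual moment estimators whenever the driver jumps. Its error probabilities have the exponent of the Gaussian limit for all deviations up to any prescribed $r_n\to0$. At every driver, the covariance and the exponent are both locally minimax. The moment assumption cannot be weakened, and no consistent estimator can dispense with the sequence $r_n$.
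\end{abstract}
\maketitle

\section{Introduction}
Let $\lambda>0$ and let $L$ be a L\'evy process. The Ornstein-Uhlenbeck (OU) process driven by $L$ is the stationary solution of
\begin{equation}\label{OU}
dY_t=-\lambda Y_t\,dt+dL_{\lambda t}.
\end{equation}
We observe $Y_0,Y_h,\dots,Y_{nh}$ with $h>0$ fixed. The law of the sample involves $\lambda$ and $h$ only through $\lambda h$, so we take $h=1$. Write $\kappa_k$ for the cumulants of $L_1$, with $\mu=\kappa_1$ and $\sigma^2=\kappa_2$. Given an integer $p\ge2$, we wish to estimate
\[
\theta=(\kappa_1,\dots,\kappa_p,\lambda)^T .
\]

For $p=2$, Spiliopoulos \cite{Sp} matched the sample mean, variance and autocorrelations with their expressions in $\theta$. He proved that the resulting estimator is strongly consistent and asymptotically normal. His standing assumption is an exponential moment, and his central limit theorem uses a moment of order greater than four. The motivation comes from the volatility models of Barndorff-Nielsen and Shephard \cite{BNS}, in which $L$ jumps. As soon as there are jumps, however, the covariance of that estimator is not the smallest possible. Its normal approximation also fails, even on the logarithmic scale, beyond about $n^{1/6}$ standard deviations (Section 6).

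We remove both defects. Fix any sequence $r_n\to0$ with $r_n\ge n^{-1/2}$, for instance $r_n=1/\log n$. We construct one estimator $\tilde\theta_n$ such that, for every nondeterministic $L$ with $\E L_1^{2p}<\infty$,
\begin{gather}
\sqrt n(\tilde\theta_n-\theta)\stackrel{\mathfrak D}{\longrightarrow}\mathcal N(0,V),\label{I1}\\
\frac1{x_n^{2}}\log P\big(\sqrt n\,|u^T(\tilde\theta_n-\theta)|>x_n\big)\longrightarrow-\frac1{2u^TVu}\label{I2}
\end{gather}
for all $u$ and all $x_n\to\infty$ with $x_n=O(r_n\sqrt n)$. The matrix $V$ is given in (\ref{V}). The upper bounds hold locally uniformly in $(\lambda,L)$ (Theorem \ref{main}), and in this sense no estimator does better at any driver (Theorem \ref{lower}). If $L$ jumps, no consistent estimator satisfies (\ref{I2}) for all $x_n\to\infty$ with $x_n=o(\sqrt n)$ (Theorem \ref{range}). We do not assume a transition density, finite Fisher information, or anything about the small jumps.

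Section 2 contains the assumptions and two lemmas on exponential bounds. The estimator is defined in Section 3 and analyzed in Section 4. Section 5 proves the lower bounds, Section 6 compares the estimator with that of \cite{Sp}, and Section 7 lists some open questions.

Let us now describe the earlier work. Four moments are known to suffice for the asymptotic normality of sample autocovariances \cite[Chapter 7]{BD}. For autoregressions whose innovations have finite Fisher information, efficient estimators of the coefficient are due to Kreiss \cite{Kr} and Drost et al.\ \cite{DKW}. Schick and Wefelmeyer \cite{SW1,SW2} use such estimators to estimate functionals of the innovation law and of the stationary law efficiently. When the information is finite, (\ref{I1}) is what this theory leads one to expect. The theory concerns convergence in law, though, and its lower bounds perturb the innovations without preserving the structure (\ref{OU}). Within the model (\ref{OU}), Jongbloed et al.\ \cite{JMV} and Brockwell et al.\ \cite{BDY} treat subordinators. Mai \cite{Mai} and Amorino and Gloter \cite{AG} estimate the drift efficiently as $h\to0$.

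Moderate deviations for least squares and sample covariances were obtained in \cite{Wo,DGW,BDP}. They require tail conditions much stronger than ours, and their exponent is given by the least squares variance. A recent bound for least squares under polynomial moments \cite{YS} has a rate slower than $n^{-1/2}$. For the mean of independent observations, Gaussian tails with the sharp constant under weak moment assumptions are due to Catoni \cite{Ca}, Devroye et al.\ \cite{DLLO}, Lee and Valiant \cite{LV} and Minsker \cite{Mi}. The paper \cite{DLLO} also shows that a single estimator cannot serve all confidence levels. To our knowledge, (\ref{I2}) and the matching bounds within the model (\ref{OU}) are new, even for $p=2$ and under the assumptions of \cite{Sp}.

Several of our tools are borrowed. Adaptation to an unknown score, including infinite information, goes back to Stone \cite{St}. The small training sample is from Bickel \cite{Bi}, and estimating a score by integration by parts is from Cox \cite{Cox}. We choose a truncation level by Lepski's method \cite{Le}, in the spirit of \cite{DLLO}. The lower bounds use changes of measure as in Bahadur \cite{Ba} and Ermakov \cite{Er}, and a duality argument related to that of Trabs \cite{Tr} for L\'evy processes.

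\section{Assumptions and Preliminary Results}
Let $\mathcal P$ be the set of pairs $P=(\lambda,L)$ with $\lambda>0$, $\sigma^2>0$ and $\E L_1^{2p}<\infty$. We also write $P$ for the corresponding probability. Let $c_L$ be the Gaussian variance of $L$, let $F_L$ be its L\'evy measure, and let $G$ be the measure $x^2F_L(dx)$ plus an atom of mass $c_L$ at zero. Then
\[
\log\E e^{izL_1}=i\mu z+\int\frac{e^{izx}-1-izx}{x^2}\,G(dx),\qquad \kappa_k=\int x^{k-2}G(dx)\quad(k\ge2).
\]
Convergence in $\mathcal P$ means convergence of $\lambda$ and $\mu$ together with weak convergence of the finite measures $(1+x^{2p-2})G(dx)$. This topology is metrizable.

Put $\rho=e^{-\lambda}$ and $\F_i=\sigma(Y_0,\dots,Y_i)$. By (\ref{OU}),
\[
Y_i=\rho Y_{i-1}+\e_i,
\]
where $\e_i$ is independent of $\F_{i-1}$ and is distributed as $\e=\int_0^\lambda e^{-s}dL_s$. The cumulants of $\e$ are $\kappa_k(1-\rho^k)/k$, and those of $Y_0$ are $\kappa_k/k$. Along a convergent sequence in $\mathcal P$, the characteristic functions of $\e$ and the moments of $\e$ and $Y_0$ up to order $2p$ converge. In particular, $\e^{2p}$ is uniformly integrable along the sequence.

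Let $I$ be the Fisher information of $\e$ for location. Thus $I=\int f'^2/f$ if $\e$ has an absolutely continuous density $f$, and $I=\infty$ otherwise. For every law of $\e$ one has (Huber \cite[Section 4.4]{Hu})
\begin{equation}\label{huber}
1/I=\inf\{\E\psi(\e)^2:\ \psi\in C_c^1(\R),\ \E\psi'(\e)\ge1\}.
\end{equation}

Let $m_k=\E\e^k$ and $m=(m_1,\dots,m_p)^T$. Let $\mathcal K_k$ be the polynomial expressing the $k$th cumulant through the moments. Then $\theta=\Theta(m,\rho)$, where
\[
\Theta_k(m,\rho)=\frac{k\,\mathcal K_k(m)}{1-\rho^k}\quad(k\le p),\qquad\Theta_{p+1}(m,\rho)=-\log\rho .
\]
Let $\Theta_m$ be the Jacobian in $m$ at the true point, and define
\[
g(x)=\Theta_m\,(x^k-m_k)_{k\le p},\qquad
b=\Big(0,\frac{2\rho\kappa_2}{1-\rho^2},\dots,\frac{p\rho^{p-1}\kappa_p}{1-\rho^p},-\frac1\rho\Big)^T,
\]
\begin{equation}\label{V}
W=\Cov g(\e),\qquad V=W+\frac{2}{\sigma^2I}\,bb^T .
\end{equation}
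Both $W$ and $b$ are continuous on $\mathcal P$. For $a\in\R^p$ and $s\in\R$, the differential of $\Theta$ satisfies
\begin{equation}\label{lin}
D\Theta\big[(a_k-sk\mu m_{k-1})_{k\le p},\,s\big]=\Theta_ma+sb .
\end{equation}
Indeed, $-sk\mu m_{k-1}$ is the first order change of $m_k$ when $\e$ is translated by $-s\mu$. A translation changes only the first cumulant, and $m_1=(1-\rho)\mu$.

From here to the end of Section 4, the $n$th sample is drawn from $P_n$, where $P_n\to P_0$ in $\mathcal P$. Parameters refer to $P_n$, except for $I_0,\sigma_0,b_0,W_0,V_0$, which refer to $P_0$. Positive constants $c,C$ may depend on the sequence but not on $n$. The next definition lets us prove (\ref{I1}) and (\ref{I2}) together.

\begin{defi}
A scale is a sequence $\delta=\delta(n)\ge n^{-1/2}$ with $\delta=O(r_n)$. Given a scale, events $E_n$ are negligible if $(n\delta^2)^{-1}\log P_n(E_n)\to-\infty$. We write $R_n=o_*(a_n)$ if $\{|R_n|>\eta a_n\}$ is negligible for every $\eta>0$. We write $R_n=O_*(a_n)$ if for every $K$ there is $C$ such that $P_n(|R_n|>Ca_n)\le e^{-Kn\delta^2}$ for large $n$.
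\end{defi}

Since $n\delta^2\ge1$, these symbols obey the usual rules for $o_P$ and $O_P$. They reduce to $o_P$ and $O_P$ when $\delta=n^{-1/2}$. By Azuma's inequality, an average of $n$ martingale differences bounded by $a_n$ is $O_*(a_n\delta)$.

\begin{lem}\label{conc}
If $|f|\le1$ and $f$ is $1$-Lipschitz, then for all $l\ge1$ and $s>0$,
\[
P_n\Big(\Big|\frac1l\sum_{i=1}^{l}f(Y_{i-1})-\E f(Y_0)\Big|>s\Big)\le2e^{-cls^2}.
\]
\end{lem}
\begin{proof}
The sum is a function of the independent variables $Y_0,\e_1,\dots,\e_{l-1}$. Changing one of them by $z$ changes the sum by at most
\[
\sum_{j\ge0}\min(2,\rho^j|z|)\le C_0\log(1+|z|).
\]
Let $d$ be the Doob martingale difference associated with one of these variables, say $Z$, and let $Z'$ be an independent copy of $Z$. For $|a|C_0\le1$, Jensen's inequality and symmetry give
\[
\E(e^{ad}\mid\text{past})\le\E\cosh\big(aC_0\log(1+|Z-Z'|)\big)\le1+a^2C_0^2\Var Z .
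\]
Here we used $\cosh(ty)-1\le t^2(\cosh y-1)$ for $|t|\le1$, and $\cosh\log(1+z)-1\le z^2/2$ for $z\ge0$. The centered sum therefore has moment generating function at most $e^{Cla^2}$ for these $a$. We may assume $s\le2$. Chernoff's bound, with $a$ a small multiple of $s$, completes the proof.
\end{proof}

The next lemma is a version of classical martingale estimates (see Freedman \cite{Fr}). We read $-1/0$ as $-\infty$.

\begin{lem}\label{mart}
For each $n$, let $\xi_i$ be at most $n$ real martingale differences, bounded by a constant $K_n$. Put $S=n^{-1}\sum\xi_i$ and $Q=n^{-1}\sum\E(\xi_i^2\mid\F_{i-1})$. Suppose that $Q\le v+o_*(1)$ for a constant $v\ge0$.
\begin{enumerate}
\item If $K_n\delta=O(1)$, then $S=O_*(\delta)$. If also $v=0$, then $S=o_*(\delta)$.
\item If $K_n\delta\to0$ and $n\delta^2\to\infty$, then for every $t>0$,
\[
\limsup_n\,(n\delta^2)^{-1}\log P_n(|S|>t\delta)\le-t^2/(2v).
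\]
\item If, in (2), $Q=v+o_*(1)$, then the limit exists and equals $-t^2/(2v)$.
\end{enumerate}
\end{lem}
\begin{proof}
By Taylor's formula, $\E\exp(anS-\frac12a^2e^{|a|K_n}nQ)\le1$ for real $a$. Hence, for all $a,v'>0$,
\[
P_n(|S|>t\delta,\ Q\le v')\le2\exp\big\{-n\delta^2\big(at-\tfrac12a^2v'e^{aK_n\delta}\big)\big\}.
\]
For (1), take $a=1$, $v'=v+1$ and $t$ large. If $v=0$, take $a$ large and then $v'$ small. For (2), take $a=t/v'$ and let $v'\downarrow v$.

In (3) we may assume $v>0$. Replace the $\xi_i$ by zero from the first index at which the sum of conditional variances exceeds $(v+1)n$. This predictable change affects only a negligible event. Fix $a>t/v$, and let $P'$ have the density
\[
D=\prod_i e^{a\delta\xi_i}\big/\E(e^{a\delta\xi_i}\mid\F_{i-1})
\]
with respect to $P_n$. The denominators are at least one, so $\E D^2\le e^{Cn\delta^2}$. By the Cauchy-Schwarz inequality, negligible events have $P'$-probability $o(1)$. Thus $Q\to v$ under $P'$.

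Under $P'$, the conditional mean of $\xi_i$ is $(1+o(1))a\delta\E(\xi_i^2\mid\F_{i-1})$, uniformly in $i$, and its conditional variance is at most $2\E(\xi_i^2\mid\F_{i-1})$. Therefore $S/\delta\to av$ and $(n\delta^2)^{-1}\log D\to a^2v/2$ in $P'$-probability. It follows that
\[
P_n(S>t\delta)\ge\exp\{-(1+o(1))n\delta^2a^2v/2\}.
\]
Now let $a\downarrow t/v$.
\end{proof}

\section{Truncated Method of Moments Estimation}
We estimate $\rho$ first, and then match truncated moments of the residuals. Write $r=r_n$, and set
\[
N=\lceil n\sqrt r\,\rceil,\qquad A=r^{-1/(10p)},\qquad[x]_B=\max(-B,\min(x,B)).
\]
The first $N=o(n)$ transitions form a training sample. The symbol $\sum'$ denotes summation over $N<i\le n$. Let $\omega(y)=\min(1,(2-|y|)_+)$ and $\omega_i=\omega(Y_{i-1}/A)$. Any quantity below that is undefined is set to zero. The proofs show that this happens only on negligible events.

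\smallskip
\emph{Step 1: a preliminary estimator.} With $H(x)=\sqrt{1+x^2}$, let $(\check\alpha,\check\rho)$ minimize the convex function
\[
(\alpha',\rho')\longmapsto\sum_{i\le N}\frac{H(Y_i-\alpha'-\rho'Y_{i-1})}{1+Y_{i-1}^2}.
\]
Put $\check\e_i=Y_i-\check\rho Y_{i-1}$.

\smallskip
\emph{Step 2: the score.} Fix a sequence $\psi_1,\psi_2,\dots$ in $C_c^2(\R)$ that is dense in $C_c^1(\R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Let $\Psi_n$ consist of those $\psi_j$ with $j\le A$ for which $\psi_j,\psi_j',\psi_j''$ are bounded by $A$. Guided by (\ref{huber}), let $\hat\psi$ be the first element of $\Psi_n$ that
\[
\text{minimizes }\ \frac1N\sum_{i\le N}\psi(\check\e_i)^2\quad\text{subject to}\quad\frac1N\sum_{i\le N}\psi'(\check\e_i)\ge1 .
\]

\smallskip
\emph{Step 3: one Newton step.} Put $\bar Y=\sum'\omega_iY_{i-1}/\sum'\omega_i$ and $z_i=\omega_i(Y_{i-1}-\bar Y)$. Define
\[
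\tilde\rho=\check\rho+\frac{\sum'z_i\hat\psi(\check\e_i)}{\sum'z_iY_{i-1}\hat\psi'(\check\e_i)},\qquad\tilde\e_i=Y_i-\tilde\rho Y_{i-1}.
\]

\smallskip
\emph{Step 4: the moments.} Let $\delta_j=2^{-j}r$ for $0\le j\le J$, where $J$ is the last index with $\delta_J\ge n^{-1/2}$. Put $B_j=\delta_j^{-1/p}$ and
\[
M^{(j)}=\Big(\frac{\sum'\omega_i[\tilde\e_i]_{B_j}^k}{\sum'\omega_i}\Big)_{k\le p}.
\]
Let $\hat\jmath$ be the largest $j\le J$ such that $|M^{(l)}-M^{(l-1)}|\le\delta_l$ for all $1\le l\le j$. Our estimator is
\begin{equation}\label{est}
\tilde\theta_n=\Theta(M^{(\hat\jmath)},\tilde\rho).
\end{equation}

Fix an arbitrary scale $\delta$ and put $\delta'=\delta r^{-1/4}$. We shall use that
\begin{equation}\label{rates}
N\delta'^2\ge n\delta^2,\qquad A^5\delta'\to0,\qquad A^4\delta'^2=o(\delta),\qquad A^{2p}\delta\to0 .
\end{equation}
The next two lemmas concern the training sample.

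\begin{lem}\label{pilot}
We have $\check\rho-\rho=O_*(\delta')$.
\end{lem}
\begin{proof}
Let $\alpha$ solve $\E H'(\e-\alpha)=0$. By tightness, $\alpha$ is bounded in $n$. With $X_i=(1,Y_{i-1})^T$, the vector $(\check\alpha-\alpha,\check\rho-\rho)$ minimizes
\[
R(y)=\frac1N\sum_{i\le N}|X_i|^{-2}H(\e_i-\alpha-y^TX_i).
\]
The gradient $\nabla R(0)$ is an average of $N$ bounded martingale differences, so it is $O_*(\delta')$. For fixed $B$, the Hessian of $R$ on $\{|y|\le1\}$ is at least a positive constant times
\[
\frac1N\sum_{i\le N}\omega(Y_{i-1}/B)X_iX_i^T1_{\{|\e_i|\le B\}}
=P_n(|\e|\le B)\,\E\big[\omega(Y_0/B)X_1X_1^T\big]+O_*(\delta').
\]
The equality follows from Azuma's inequality and Lemma \ref{conc}. The fourth moment of $Y_0$ is bounded and $\Var Y_0\to\sigma_0^2/2>0$. So for large fixed $B$ the deterministic term is uniformly positive definite.

Outside a negligible event, the Hessian is thus at least $c$ on the unit ball, and $|\nabla R(0)|<c$. By convexity, the minimizer then has norm at most $|\nabla R(0)|/c$.
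\end{proof}

In expressions such as $\E\hat\psi(\e)$ we integrate over $\e$ only. Put $q=\E\hat\psi'(\e)$. Let $\mathcal G\in\F_N$ be the event that the constraint in Step 2 can be met, $q\ge1/2$, and $\E\hat\psi(\e)^2\le1+1/I_0$. Define
\[
\varphi=\big(\hat\psi-\E\hat\psi(\e)\big)/q\ \text{ on }\mathcal G,\qquad\varphi=0\ \text{ elsewhere},\qquad\tau=\E\varphi(\e)^2 .
\]
Then $|\varphi|\le4A$ and $\tau\le C$.

\begin{lem}\label{score}
The complement of $\mathcal G$ is negligible, and $\tau\le1/I_0+o_*(1)$. If $P_n=P_0$ for all $n$, then $\tau$ and $\hat\tau=N^{-1}\sum_{i\le N}\hat\psi(\check\e_i)^2$ both equal $1/I_0+o_*(1)$.
\end{lem}
\begin{proof}
Let $f$ range over the functions $\psi^2$ and $\psi'$ with $\psi\in\Psi_n$. There are at most $2A$ of them, and their suprema and Lipschitz constants are at most $2A^2$. We claim that
\begin{equation}\label{unif}
\max_f\Big|\frac1N\sum_{i\le N}f(\check\e_i)-\E f(\e)\Big|=o_*(1).
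\end{equation}
With $\e_i$ in place of $\check\e_i$, Hoeffding's inequality bounds the probability of a deviation $\eta$ by $4A\exp(-c\eta^2N/A^4)$. This is negligible, because $N/A^4\ge cn\delta^2/r$. The error made by this replacement is at most
\[
\frac{4A^2}N\sum_{i\le N}\min(1,|\check\rho-\rho||Y_{i-1}|)\le4A^5|\check\rho-\rho|+\frac{4A^2}N\sum_{i\le N}\min(1,|Y_{i-1}|/A^3).
\]
By Lemmas \ref{conc} and \ref{pilot}, this is $O_*(A^5\delta')+O(1/A)$. Hence (\ref{unif}) holds.

Given $\eta>0$, (\ref{huber}) provides a fixed $\psi_j$ with $\E\psi_j'(\e)>1$ and $\E\psi_j(\e)^2<1/I_0+\eta$ under $P_0$. These two expectations are continuous on $\mathcal P$, and $\psi_j\in\Psi_n$ for large $n$. By (\ref{unif}), $\psi_j$ meets the constraint outside a negligible event. Using (\ref{unif}) again, we get
\[
q\ge1-o_*(1),\qquad\E\hat\psi(\e)^2\le1/I_0+o_*(1),
\]
which proves the first assertion.

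Let $P_n=P_0$. If $I_0<\infty$, integration by parts and the Cauchy-Schwarz inequality give $\Var\hat\psi(\e)\ge q^2/I_0$. If $I_0=\infty$, this is trivial. Together with (\ref{unif}), it gives the lower bounds on $\tau$ and $\hat\tau$.
\end{proof}

\section{Asymptotic Properties of the Estimators}
We show that $\tilde\theta_n-\theta$ is a martingale average up to an error that is $o_*(\delta)$ at every scale.

\begin{lem}\label{rho}
For every scale,
\[
\tilde\rho-\rho=\frac2{n\sigma^2}{\sum}'\omega_i(Y_{i-1}-\mu)\varphi(\e_i)+o_*(\delta)=O_*(\delta).
\]
\end{lem}
\begin{proof}
By stationarity, Lemma \ref{conc} and $A^2\delta\to0$,
\begin{equation}\label{avg}
\frac1n{\sum}'\omega_i^lY_{i-1}^k=\E Y_0^k+o_*(1),\qquad l=1,2,\quad k=0,1,2 .
\end{equation}
In particular $\bar Y=\mu+o_*(1)$. Note that $|\bar Y|\le2A$ and $|z_i|\le4A$, and that $z_i=0$ unless $|Y_{i-1}|\le2A$.

Put $t=\check\rho-\rho$, so that $\e_i=\check\e_i+tY_{i-1}$. Expanding $\hat\psi(\e_i)$ around $\check\e_i$ gives
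\[
\tilde\rho-\rho=\frac{U+O(A^4t^2)}D,\qquad U=\frac1n{\sum}'z_i\hat\psi(\e_i),\quad D=\frac1n{\sum}'z_iY_{i-1}\hat\psi'(\check\e_i).
\]
By Lemma \ref{pilot} and (\ref{rates}), $A^4t^2=o_*(\delta)$.

Replacing $\check\e_i$ by $\e_i$ changes $D$ by $O(A^4|t|)=o_*(1)$. Since $\hat\psi$ is $\F_N$-measurable, Azuma's inequality gives
\[
\frac1n{\sum}'\omega_iY_{i-1}^k(\hat\psi'(\e_i)-q)=O_*(A^{k+1}\delta),\qquad k=1,2 .
\]
Hence $D=qn^{-1}\sum'z_iY_{i-1}+o_*(1)$. By (\ref{avg}), $D/q=\sigma^2/2+o_*(1)$ on $\mathcal G$.

Finally, $\sum'z_i=0$, so on $\mathcal G$ we have
\[
\frac Uq=\frac1n{\sum}'\omega_i(Y_{i-1}-\mu)\varphi(\e_i)-(\bar Y-\mu)\frac1n{\sum}'\omega_i\varphi(\e_i).
\]
Both averages are $O_*(\delta)$, by Lemma \ref{mart}(1), (\ref{avg}) and $\tau\le C$. The second term is therefore $o_*(\delta)$.
\end{proof}

Define a vector $R\in\R^p$, which does not depend on the scale, by
\[
R_k=\frac1n{\sum}'\omega_i\big([\e_i]_A^k-\E[\e]_A^k\big)-(\tilde\rho-\rho)k\mu m_{k-1}.
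\]
Lemmas \ref{mart}(1) and \ref{rho} show that $R=O_*(\delta)$ at every scale.

\begin{lem}\label{mom}
For every scale, $M^{(\hat\jmath)}-m=R+o_*(\delta)$.
\end{lem}
\begin{proof}
We first take a deterministic sequence $j=j_n\le J$ and the particular scale $\delta=\delta_j$, and prove that
\begin{equation}\label{onescale}
M^{(j)}-m=R+o_*(\delta).
\end{equation}
Put $B=\delta^{-1/p}\ge A$ and $s=\tilde\rho-\rho$. For $k\le p$, $|d|\le1$ and $B\ge2$,
\[
\big|[x+d]_B^k-[x]_B^k-kd[x]_B^{k-1}\big|\le CB^{p-2}d^2+CB^{p-1}|d|\,1_{\{|x|>B-1\}} .
\]
Apply this with $x=\e_i$ and $d=-sY_{i-1}$. When $\omega_i>0$ we have $|d|\le2A|s|$, and $2A|s|\le1$ outside a negligible event. By the inequalities of Markov and Hoeffding, $n^{-1}\sum'1_{\{|\e_i|>B-1\}}=O_*(\delta)$. The weighted average of the right side is therefore
\[
O_*(A^2B^{p-2}\delta^2)+O_*(AB^{p-1}\delta^2)=O_*(\delta A/B)=o_*(\delta).
\]
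For the linear term, Azuma's inequality and (\ref{avg}) give
\[
\frac1n{\sum}'\omega_iY_{i-1}[\e_i]_B^{k-1}=\mu m_{k-1}+o_*(1)+O_*(AB^{p-1}\delta)=\mu m_{k-1}+o_*(1).
\]
Consequently
\[
\frac1n{\sum}'\omega_i([\tilde\e_i]_B^k-m_k)=\frac1n{\sum}'\omega_i([\e_i]_B^k-m_k)-sk\mu m_{k-1}+o_*(\delta).
\]
By uniform integrability,
\[
|\E[\e]_B^k-m_k|\le B^{-p}\,\E\big(\e^{2p}1_{\{|\e|>B\}}\big)=o(\delta).
\]
The variable $[\e]_B^k-[\e]_A^k$ is bounded by $1/\delta$, and its second moment is at most $\E(\e^{2p}1_{\{|\e|>A\}})=o(1)$. By Lemma \ref{mart}(1) with $v=0$, replacing $B$ by $A$ in the centered average costs $o_*(\delta)$. Thus $n^{-1}\sum'\omega_i([\tilde\e_i]_B^k-m_k)=R_k+o_*(\delta)$. Dividing by $n^{-1}\sum'\omega_i=1+o_*(1)$ proves (\ref{onescale}).

The sequence $j_n$ was arbitrary. So for all $\eta\in(0,1/3)$, $K\ge1$ and large $n$,
\begin{equation}\label{allj}
P_n\big(|M^{(l)}-m-R|>\eta\delta_l\big)\le e^{-Kn\delta_l^2}\qquad\text{for all }0\le l\le J.
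\end{equation}
Otherwise a sequence of offending indices would contradict (\ref{onescale}).

Now let $\delta$ be any scale, and let $\eta$ be so small that $\eta\delta<r$. Let $j$ be the first index with $\delta_j\le\eta\delta$, or $j=J$ if there is none. In both cases $\eta\delta/2<\delta_j\le2\delta$. Summing (\ref{allj}) over $l\le j$, we find that
\[
|M^{(l)}-m-R|\le\eta\delta_l\qquad\text{for all }l\le j
\]
outside an event of probability at most $2e^{-Kn\delta_j^2}\le2e^{-K\eta^2n\delta^2/4}$. These inequalities imply $|M^{(l)}-M^{(l-1)}|\le3\eta\delta_l\le\delta_l$ for $1\le l\le j$, so $\hat\jmath\ge j$. By the definition of $\hat\jmath$,
\[
|M^{(\hat\jmath)}-M^{(j)}|\le\sum_{j<l\le J}\delta_l\le\delta_j1_{\{j<J\}}\le\eta\delta .
\]
Hence $|M^{(\hat\jmath)}-m-R|\le3\eta\delta$. Since $K$ is arbitrary, the lemma follows.
\end{proof}

For $u\in\R^{p+1}$, a real statistic $T_n$ and $\mathcal U\subset\mathcal P$, define the worst error probability
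\[
\mathcal R_n(T_n,\mathcal U,x)=\sup_{P\in\mathcal U}P\big(\sqrt n\,|T_n-u^T\theta(P)|>x\big).
\]

\begin{thm}\label{main}
Let $r_n\to0$ with $r_n\ge n^{-1/2}$, and let $\tilde\theta_n$ be given by (\ref{est}). Let $P_0\in\mathcal P$ have parameter $\theta_0$, let $u\in\R^{p+1}$, and put $v=u^TV_0u$. Let $x_n\to\infty$ with $x_n=O(r_n\sqrt n)$.
\begin{enumerate}
\item Under $P_0$, $\sqrt n(\tilde\theta_n-\theta_0)\stackrel{\mathfrak D}{\longrightarrow}\mathcal N(0,V_0)$. If $nr_n^2/\log n\to\infty$, then also $\tilde\theta_n\to\theta_0$ almost surely.
\item We have
\[
\lim_nx_n^{-2}\log P_0\big(\sqrt n\,|u^T(\tilde\theta_n-\theta_0)|>x_n\big)=-\frac1{2v}.
\]
\item With infima over the neighborhoods $\mathcal U$ of $P_0$, and for each fixed $x>0$,
\begin{gather*}
\inf_{\mathcal U}\limsup_n\mathcal R_n(u^T\tilde\theta_n,\mathcal U,x)\le\Pr(|\mathcal N(0,v)|>x),\\
\inf_{\mathcal U}\limsup_nx_n^{-2}\log\mathcal R_n(u^T\tilde\theta_n,\mathcal U,x_n)\le-\frac1{2v}.
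\end{gather*}
\end{enumerate}
\end{thm}
\begin{proof}
Let $P_n\to P_0$. The map $\Theta$ is smooth near the limiting value of $(m,\rho)$. By Lemmas \ref{rho} and \ref{mom} and by (\ref{lin}), at every scale
\begin{equation}\label{exp}
\tilde\theta_n-\theta=\frac1n{\sum}'\xi_i+o_*(\delta),
\end{equation}
where
\[
\xi_i=\omega_i\Big\{g([\e_i]_A)-\E g([\e]_A)+\frac2{\sigma^2}(Y_{i-1}-\mu)\varphi(\e_i)\,b\Big\}.
\]
The $\xi_i$ are martingale differences bounded by $CA^p=o(1/\delta)$. By uniform integrability, $\Cov g([\e]_A)\to W_0$. In the averaged conditional covariance, the cross term is a bounded matrix times $n^{-1}\sum'\omega_i^2(Y_{i-1}-\mu)$. Hence (\ref{avg}) gives
\begin{equation}\label{bracket}
\frac1n{\sum}'\E(\xi_i\xi_i^T\mid\F_{i-1})=W_0+\frac{2\tau}{\sigma_0^2}\,b_0b_0^T+o_*(1).
\end{equation}

Suppose first that $P_n=P_0$. By Lemma \ref{score}, the right side of (\ref{bracket}) is $V_0+o_*(1)$. With $\delta=n^{-1/2}$, the martingale central limit theorem \cite[Corollary 3.1]{HH} gives asymptotic normality. With $\delta=r$, Lemma \ref{mart}(1) gives $P_0(|\tilde\theta_n-\theta_0|>Cr)\le e^{-nr^2}$, and the Borel-Cantelli lemma gives strong consistency. With $\delta=x_n/\sqrt n$, part (2) follows from (\ref{exp}) and Lemma \ref{mart}(3), applied to $u^T\xi_i$ with $t$ close to one.

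Since $\mathcal P$ is metrizable, it suffices to prove the bounds in (3) along every sequence $P_n\to P_0$. Put
\[
v_n=u^TW_0u+2\tau(u^Tb_0)^2/\sigma_0^2 .
\]
This variable is bounded and $\F_N$-measurable, and $v_n\le v+o_*(1)$ by Lemma \ref{score}. The second bound now follows from Lemma \ref{mart}(2). For the first, take $\delta=n^{-1/2}$ and apply the martingale central limit theorem conditionally on $\F_N$. By (\ref{bracket}), the conditional law of $n^{-1/2}\sum'u^T\xi_i$ is at L\'evy distance $o_P(1)$ from $\mathcal N(0,v_n)$. Since $v_n\le v+o_P(1)$, the bound follows.
\end{proof}

The matrix $V$ is a continuous function of $m_1,\dots,m_{2p}$, $\rho$ and $1/I$. Let $\tilde V_n$ be obtained by substituting $\sum'\omega_i[\tilde\e_i]_A^k/\sum'\omega_i$, $\tilde\rho$ and $\hat\tau$ for these. It yields confidence intervals both at fixed and at very small error levels.

\begin{cor}
In Theorem \ref{main}, let $v>0$ and $Z_n=\sqrt n\,u^T(\tilde\theta_n-\theta_0)/(u^T\tilde V_nu)^{1/2}$. Then, under $P_0$, $Z_n\stackrel{\mathfrak D}{\longrightarrow}\mathcal N(0,1)$ and $\log P_0(|Z_n|>x_n)\sim-x_n^2/2$.
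\end{cor}
\begin{proof}
For $k\le2p$ we have $\omega_i|[\tilde\e_i]_A^k-[\e_i]_A^k|\le CA^{2p}|\tilde\rho-\rho|$. By Azuma's inequality, the estimator of $m_k$ is therefore $\E[\e]_A^k+O_*(A^{2p}\delta)=m_k+o_*(1)$. With Lemma \ref{score}, this gives $\tilde V_n=V_0+o_*(1)$ at every scale. Now apply Theorem \ref{main}.
\end{proof}

\section{Optimality of the Estimators}
The innovations of (\ref{OU}) form a special class of infinitely divisible laws, and one might hope to gain by exploiting this. We show that there is no gain in the local minimax sense.

Let $w(x)=(1+x^2)^{-p-1}$. Call $P\in\mathcal P$ \emph{smooth} if $c_L>0$ and $F_L$ has a density $\nu=\nu_0+\eta w$, with $\eta>0$ and $0\le\nu_0\in C_c^\infty$. For a smooth $P$, a real $s$ and $\chi\in C_c^\infty$, define a path $P^t$, for $t$ near zero, by
\[
\rho_t=\rho+ts,\qquad\nu_t=\nu(1+t\chi).
\]
The Gaussian variance and the drift between jumps are kept fixed. A dot denotes the derivative at $t=0$.

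\begin{lem}\label{path}
Let $P$ be smooth and $0<v'<u^TVu$. There is such a path with $u^T\dot\theta=1$ and the following property. For some $\mathcal I\in(0,1/v')$ and some statistics $\Delta_n\stackrel{\mathfrak D}{\longrightarrow}\mathcal N(0,\mathcal I)$, we have under $P$
\begin{equation}\label{LAN}
\log\frac{dP^t}{dP}\Big|_{\F_n}=t\sqrt n\,\Delta_n-\tfrac12nt^2\mathcal I+o_P(nt^2)
\end{equation}
whenever $t=t_n\to0$ and $\liminf nt^2>0$.
\end{lem}
\begin{proof}
\emph{Regularity.} Let $\mathcal B$ be the Banach space of continuous functions with finite norm $\sup|\cdot|/w$. Since $w*w\le Cw$, convolution is a bounded bilinear operation on $\mathcal B$. Under $P^t$ the innovation has density
\[
f_t=e^{-\int\Lambda_t}\sum_{j\ge0}\frac{\gamma_t*\Lambda_t^{*j}}{j!},\qquad\Lambda_t(x)=\int_0^{-\log\rho_t}e^y\nu_t(e^yx)\,dy,
\]
where $\gamma_t$ is a nondegenerate normal density with parameters smooth in $t$. We drop the index when $t=0$.

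All the functions $(x\partial_x)^j\nu$ and $(x\partial_x)^j(\nu\chi)$ are $O(w)$. Hence $t\mapsto\Lambda_t$ is smooth as a map into $\mathcal B$, and so is $t\mapsto\partial_x^j\gamma_t$ for each $j$. All derivatives of $f_t(x)$ in $(t,x)$ are therefore $O(w(x))$, uniformly for small $t$. The term $j=1$ of the series gives $f_t\ge cw$. Thus every derivative of positive order of $\log f_t(x)$ is bounded.

The derivative of $\log f_t(Y_i-\rho_tY_{i-1})$ at $t=0$ is
\[
\Gamma(\e_i)-s(Y_{i-1}-\mu)\frac{f'}f(\e_i),\qquad\Gamma=\frac{\dot f-s\mu f'}f .
\]
These are stationary ergodic martingale differences with variance
\begin{equation}\label{info}
\mathcal I=\E\Gamma(\e)^2+s^2\sigma^2I/2 .
\end{equation}
The second derivative has mean $-\mathcal I$, and the third is bounded by $C(1+|Y_{i-1}|^3)$ for small $t$. Since $c_L>0$, the density of $Y_0$ is positive, and it is continuous in $t$ by Fourier inversion. It contributes $o_P(1)$ to the log-likelihood ratio. Taylor's formula, the ergodic theorem and the martingale central limit theorem now give (\ref{LAN}).

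Integration by parts gives $\dot m_k=\E[\e^k\Gamma(\e)]-sk\mu m_{k-1}$. So by (\ref{lin}),
\begin{equation}\label{grad}
\dot\theta=\E[g(\e)\Gamma(\e)]+sb .
\end{equation}

\emph{Density of the scores.} Let $L_0^2(f)$ be the space of centered functions in $L^2(f)$. We claim that the functions $\Gamma$ obtained with $s=0$ are dense in it. Suppose that $\zeta\in L_0^2(f)$ is orthogonal to all of them. Since $\int|\zeta|w<\infty$, the function $Q(x)=\E\zeta(\e+x)$ is continuous, and $Q(0)=0$. For $s=0$ we have $\dot f=f*\dot\Lambda-f\int\dot\Lambda$. Hence
\[
0=\int\zeta\dot f=\int Q\dot\Lambda=\int\nu(x)\chi(x)\int_0^\lambda Q(e^{-y}x)\,dy\,dx
\]
for every $\chi$. As $\nu>0$, we get $\int_{\rho x}^xQ(z)\,dz/z=0$ for all $x\ne0$. Differentiation gives $Q(x)=Q(\rho x)$, and iteration gives $Q\equiv Q(0)=0$.

Inverting the convolution exponential, we have
\[
\gamma=e^{\int\Lambda}(f+f*\Upsilon),\qquad\Upsilon=\sum_{j\ge1}\frac{(-\Lambda)^{*j}}{j!}\in\mathcal B .
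\]
Since $f*|\Upsilon|\le Cw$, Fubini's theorem applies, and for all $x$
\[
\int\zeta(z)\gamma(z-x)\,dz=e^{\int\Lambda}\Big(Q(x)+\int Q(x+y)\Upsilon(y)\,dy\Big)=0 .
\]
The normal location family is complete, so $\zeta=0$. This proves the claim.

The pairs $(\Gamma,s)$ thus form a dense linear subspace of $L_0^2(f)\times\R$. By (\ref{info}), (\ref{grad}) and the Cauchy-Schwarz inequality, the supremum of $(u^T\dot\theta)^2/\mathcal I$ over it is
\[
u^TWu+\frac{2(u^Tb)^2}{\sigma^2I}=u^TVu .
\]
Choose a path for which the ratio exceeds $v'$, and rescale $(s,\chi)$ so that $u^T\dot\theta=1$.
\end{proof}

\begin{thm}\label{lower}
Let $P_0\in\mathcal P$ and $v=u^TV_0u$. Let $\mathcal U$ be any neighborhood of $P_0$, and let $T_n$ be any statistics based on $Y_0,\dots,Y_n$. For fixed $x>0$, and for $x_n\to\infty$ with $x_n=o(\sqrt n)$,
\begin{gather*}
\liminf_n\mathcal R_n(T_n,\mathcal U,x)\ge\Pr(|\mathcal N(0,v)|>x),\\
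\liminf_nx_n^{-2}\log\mathcal R_n(T_n,\mathcal U,x_n)\ge-\frac1{2v}.
\end{gather*}
In particular, both bounds in Theorem \ref{main}(3) are equalities.
\end{thm}
\begin{proof}
We may assume that $v>0$ and that $\mathcal U$ is open. Fix $v'\in(0,v)$. We first find a smooth $P\in\mathcal U$ with $u^TVu>v'$.

Adding a small independent Brownian motion to $L$ does not increase $I$, and it changes $W$, $b$ and $\sigma^2$ only slightly. So we may assume $c_L>0$. Keep $\lambda,\mu,c_L$ fixed, and approximate $F_L$ in the topology of $\mathcal P$ by densities $\nu_0+\eta w$. The innovation densities then have the form $f_j=\gamma*F_j$, with a fixed normal density $\gamma$ and weakly convergent laws $F_j$. Thus $f_j$ and $f_j'$ converge pointwise. By the Cauchy-Schwarz inequality,
\[
f_j'^2/f_j\le(\gamma'^2/\gamma)*F_j .
\]
The right sides converge pointwise, and they and their limit have the same integral. By generalized dominated convergence, the Fisher informations converge. This gives the required $P$.

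Take the path of Lemma \ref{path} through $P$. It lies in $\mathcal U$ for small $t$. By (\ref{LAN}) it is locally asymptotically normal with information $\mathcal I$, and $u^T\dot\theta=1$. In this situation H\'ajek's theorem \cite{Ha} bounds the local asymptotic minimax risk, for a symmetric loss nondecreasing in the absolute error, from below by the expected loss under $\mathcal N(0,1/\mathcal I)$. Take the loss $1_{\{|\cdot|>x\}}$ and let $v'\uparrow v$. This proves the first bound.

For the second, fix $\eta>0$ and put $t=(1+\eta)x_n/\sqrt n$. For large $n$, the two values $u^T\theta(P^{\pm t})$ differ by more than $2x_n/\sqrt n$. So the two events
\[
E_\pm=\{\sqrt n\,|T_n-u^T\theta(P^{\pm t})|>x_n\}
\]
cover the sample space, and one of them has $P$-probability at least $1/2$. Since $nt^2\to\infty$, (\ref{LAN}) shows that both likelihood ratios exceed $e^{-nt^2/(2v')}$ with $P$-probability tending to one. Therefore, for large $n$,
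\[
\max_\pm P^{\pm t}(E_\pm)\ge\tfrac14\exp\{-(1+\eta)^2x_n^2/(2v')\}.
\]
Let $\eta\downarrow0$ and $v'\uparrow v$.
\end{proof}

\begin{rem}
The moment assumption is necessary for locally uniform estimation at rate $\sqrt n$. Suppose that $\E|L_1|^p<\infty$ and $\E L_1^{2p}=\infty$. Delete the jumps of size above $B$ and let $B\to\infty$. The truncated drivers converge to $L$ in $p$th mean. The polynomials $g_p$ have convergent coefficients, with leading coefficient $p/(1-\rho^p)$, while $\E\e^{2p}\to\infty$. Hence $W_{pp}\to\infty$. By Theorem \ref{lower}, for every estimator of $\kappa_p$ and every $x$, the worst probability of an error above $x/\sqrt n$ tends to one on each neighborhood of $(\lambda,L)$. Neighborhoods here refer to convergence of $\lambda$, of the law of $L_1$, and of $\E|L_1|^p$.
\end{rem}

In Theorem \ref{main}, $r_n$ may tend to zero as slowly as we wish. It must nevertheless be chosen in advance, even if the jumps are bounded.

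\begin{thm}\label{range}
Let $T_n$ be an estimator of $\sigma^2$ that is consistent at every point of $\mathcal P$. At every $P\in\mathcal P$ with $F_L\ne0$,
\begin{equation}\label{subexp}
n^{-1}\log P(|T_n-\sigma^2|>1)\longrightarrow0 .
\end{equation}
Consequently there are $x_n\to\infty$ with $x_n=o(\sqrt n)$ such that
\[
x_n^{-2}\log P(\sqrt n\,|T_n-\sigma^2|>x_n)\longrightarrow0 .
\]
\end{thm}
\begin{proof}
By symmetry, assume $F_L((0,\infty))>0$. On $(0,\infty)$, the L\'evy measure of $\e$ has density $z^{-1}F_L([z,z/\rho])$. This is bounded away from zero on some compact interval, with midpoint $z_*>0$ say. So $\e$ has an independent compound Poisson summand $\xi$ whose jumps are uniform on that interval.

For large $z$, let $j$ be the integer nearest to $z/z_*$. The probability that $\xi$ has $j$ jumps is at least $e^{-Cj\log j}$. By the local limit theorem, the density of their sum at $z$ is at least $c/\sqrt j$. Hence the law of $\xi$ has density at least $\exp(-z^{3/2})$ for all large $z$.

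For large $x$, obtain $P'\in\mathcal P$ by adding to $L$ independent jumps of size $x$ at rate $2/x^2$. The variance becomes $\sigma^2+2$. The innovation becomes $\e+\zeta$, where $\zeta$ is compound Poisson with $2\lambda/x^2$ jumps on average. Each jump has density $1/(\lambda z)$ on $[\rho x,x]$.

Given $\zeta\ne0$, the law of $\xi+\zeta$ is carried by $[\rho x,\infty)$, has density at most one, and has moment of order $3/2$ at most $Cx^{3/2}$. Its Kullback-Leibler divergence from the law of $\xi$ is therefore at most $Cx^{3/2}$. By data processing and convexity,
\[
\KL(\e+\zeta\,\|\,\e)\le\KL(\xi+\zeta\,\|\,\xi)\le2\lambda x^{-2}\cdot Cx^{3/2}=O(x^{-1/2}).
\]

Under $P$, the law of $Y_0$ is nondegenerate and self-decomposable. It is therefore absolutely continuous and unimodal \cite[Theorems 27.13 and 53.1]{Sa}. Its support is unbounded above, so it is equivalent to Lebesgue measure on $\R$ or on a right half-line. Under $P'$, an independent nonnegative variable is added to $Y_0$. The new initial law is thus absolutely continuous with respect to the old one.

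By the law of large numbers, $n^{-1}\log(dP'/dP)|_{\F_n}\to\KL(\e+\zeta\,\|\,\e)$ under $P'$. Consistency at $P'$ gives $P'(|T_n-\sigma^2|>1)\to1$. Changing the measure back to $P$ shows that the lower limit in (\ref{subexp}) is at least $-Cx^{-1/2}$. Let $x\to\infty$.

Finally, write the probability in (\ref{subexp}) as $e^{-n\eta_n}$, and take $x_n=\sqrt n\,(\eta_n+1/n)^{1/4}$.
\end{proof}

\section{Comparison with the Sample Moment Estimators}
Let $p=2$. With $e=\e-m_1$, we have $g(\e)=\big(e/(1-\rho),\,2(e^2-\E e^2)/(1-\rho^2),\,0\big)^T$. The last row and column of $W$ vanish, and
\[
W_{11}=\frac{\sigma^2(1+\rho)}{2(1-\rho)},\qquad W_{12}=\frac{2\kappa_3(1+\rho+\rho^2)}{3(1-\rho^2)},\qquad W_{22}=\kappa_4\frac{1+\rho^2}{1-\rho^2}+2\sigma^4 .
\]
Let $\hat\gamma(k)$ and $\hat\rho(k)$ be the sample autocovariances and autocorrelations of $Y_1,\dots,Y_n$. The estimator of \cite{Sp} consists of the sample mean $\hat\mu_n$, of $\hat\sigma_n^2=2\hat\gamma(0)$, and of the minimizer $\hat\lambda_n$ of $\sum_{k=1}^d(\hat\rho(k)-e^{-\lambda k})^2$. Let $V^{(d)}$ be its asymptotic covariance.

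\begin{prop}
Let $P\in\mathcal P$ and $d\ge1$.
\begin{enumerate}
\item In the positive semidefinite order,
\[
V^{(d)}-V\ge\Big(1-\rho^2-\frac2{\sigma^2I}\Big)bb^T .
\]
The scalar factor is zero if $F_L=0$ and positive otherwise.
\item If $F_L\ne0$, $x_n\le\sqrt n$ and $x_n/(n^{1/6}(\log n)^{2/3})\to\infty$, then
\[
x_n^{-2}\log P\big(\sqrt n(\hat\sigma_n^2-\sigma^2)>x_n\big)\longrightarrow0 .
\]
\end{enumerate}
\end{prop}
\begin{proof}
(1) Put $X_i=Y_i-\mu$ and $e_i=\e_i-m_1$. Summing the recursion gives, up to $O_P(1/n)$,
\begin{gather*}
(1-\rho)(\hat\mu_n-\mu)=\frac1n\sum e_i,\qquad(1-\rho^2)\hat\gamma(0)=\frac1n\sum(e_i^2+2\rho e_iX_{i-1}),\\
\hat\gamma(k)-\rho\hat\gamma(k-1)=\frac1n\sum e_iX_{i-k}\qquad(k\ge1).
\end{gather*}
So $\hat\rho(k)$ has influence function $2\sigma^{-2}e_i\sum_{j=1}^k\rho^{k-j}X_{i-j}$. The projection of the last sum on $X_{i-1}$ is $k\rho^{k-1}X_{i-1}$. To first order,
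\[
e^{-\hat\lambda_n}-\rho=\frac{\sum_kk\rho^{k-1}(\hat\rho(k)-\rho^k)}{\sum_kk^2\rho^{2k-2}} .
\]
The whole estimator therefore has influence function
\[
g(\e_i)+2\sigma^{-2}e_iX_{i-1}\,b+e_iZ_{i-1}\,(0,0,1)^T,
\]
where $Z_{i-1}$ is a linear form in $X_{i-1},\dots,X_{i-d}$ uncorrelated with $X_{i-1}$. The three terms are uncorrelated martingale differences, and the second has covariance $(1-\rho^2)bb^T$. This proves the inequality.

The scalar factor equals $2\sigma^{-2}(\Var\e-1/I)$. By the Cram\'er-Rao inequality, it is nonnegative and vanishes exactly when $\e$ is normal, that is, when $F_L=0$.

(2) Write $(Y_1,\dots,Y_n)=Y'+\e_1a$, where $a=(\rho^{i-1})_{i\le n}$ and $Y'$ is independent of $\e_1$. Let $\Pi$ be the centering projection in $\R^n$. Then
\[
n\hat\sigma_n^2/2=|\Pi Y'|^2+2\e_1\,a^T\Pi Y'+\e_1^2|\Pi a|^2 .
\]
Here $1/2\le|\Pi a|^2\le C$ for large $n$, and $a^T\Pi Y'=O_P(1)$. By the expansion in (1), it follows that $|\Pi Y'|^2=n\sigma^2/2+O_P(\sqrt n)$.

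Put $z=2(x_n\sqrt n)^{1/2}$. On an event determined by $Y'$, of probability at least $1/2$, the inequality $|\e_1|>z$ thus implies $\sqrt n(\hat\sigma_n^2-\sigma^2)>x_n$. An infinitely divisible law with nonzero L\'evy measure satisfies $P(|\e|>z)\ge e^{-Cz\log z}$ for large $z$, as the compound Poisson summand in the proof of Theorem \ref{range} shows. Finally, $z\log z=o(x_n^2)$.
\end{proof}

\subsection{Gamma OU model}
Here $L$ is compound Poisson with exponential jumps. The innovation has an atom, so $I=\infty$ and $V=W$. The asymptotic variance for $\sigma^2$ is reduced by $4\rho^2\sigma^4/(1-\rho^2)$.

The first experiment in \cite{Sp} has $\mu=2$, $\sigma^2=0.25$, $\lambda h=0.05$ and $n=1000$, which gives $\kappa_4=3/256$. The asymptotic variance of $\hat\sigma_n^2$ is then $2.74$. This predicts a standard error of $0.052$, close to the value $0.054$ reported there. The optimal asymptotic variance is $V_{22}=0.36$, which is smaller by a factor of $7.6$.

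\section{Discussion and Future Work}
Theorems \ref{main} and \ref{lower} determine the exact local minimax error for the cumulants of the driver and the mean reverting parameter, both in the normal range and at moderate deviations. One estimator attains it at every driver with $2p$ moments.

Three questions remain. First, when $I=\infty$ our results give $\sqrt n(\tilde\lambda_n-\lambda)\to0$ in probability for the last coordinate $\tilde\lambda_n$ of $\tilde\theta_n$, but they do not identify the best rate for $\lambda$. Second, the alternatives in Theorem \ref{lower} have a Gaussian part and jumps of both signs, so the theorem does not cover the submodel of subordinators. Third, the choices of $A$, $N$ and $\Psi_n$ were made to keep the proofs short. We have not studied how to tune them at moderate sample sizes.

\end{document}
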